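# Learning from sublinearly many Rademacher observations with public selection vectors

Claude

*Autonomous unpublished manuscript*

## Cross-Reference to Related Applications

This paper builds on the patent specification *Learning with transformed data* (Australian provisional applications 2014904261 and 2015900308), called the source below. Its subject is Theorem 15 of the source, which bounds the logistic loss on examples by a loss computed from sampled Rademacher observations (rados). That theorem goes back to Theorem 3 of Nock, Patrini and Friedman, "Rademacher Observations, Private Data, and Boosting", ICML 2015.

## Technical Field

The paper concerns learning a linear classifier from uniformly random subset sums of $m$ examples. Examples and classifiers have bounded Euclidean norm, and the learner is told which subsets were summed. We determine how well the loss can be estimated and minimised from fewer than $m$ sums.

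## Background Art

A data holder owns examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\in[m]$, with edge vectors $u_i=y_ix_i$. It draws *selection vectors* $b_1,\dots,b_n$ independently and uniformly from $\{0,1\}^m$ and releases the rados
$$\pi_j=\sum_{i}b_{ji}u_i .$$

The logistic loss of a classifier $\theta\in\Theta$ equals $\log2+m^{-1}\log\mathbb E\exp(-\theta^\top\pi_1)$. Theorem 15 of the source replaces this expectation by the average over $n$ rados. Its error term carries the factor $\rho(\theta)/\sqrt n$, where
$$\rho(\theta)=\frac{\sup_{\theta'\in\Theta}\max_\pi\exp(-\theta'^\top\pi)}{\mathbb E\exp(-\theta^\top\pi_1)} .$$
If $\theta$ is no worse than the zero classifier, the denominator is at most $1$. If $\Theta$ is a ball centred at $0$, comparing $\theta'$ with $-\theta'$ shows that the numerator is at least $\exp(\frac12\sum_i|\theta'^\top u_i|)$ for every $\theta'\in\Theta$. So once some classifier has average absolute margin bounded away from zero, the guarantee needs exponentially many rados. The source runs its algorithm with $n\le m/2$.

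The source keeps the selection secret and mentions sharing it only as a variant, without analysis. With secret selection and $n\le m$, no estimator has vanishing worst-case error (Proposition 9). With public selection and $n$ well above $m$, the learner can solve for the edge vectors. We study public selection with $n<m$.

The closest earlier work is Fan, Shen, Wang and Wu, "Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity", arXiv:2608.16771. They estimate the prior of $p$ regression coefficients consistently from $p^{1-o(1)}$ observations. For $d=1$ our model is a noiseless regression of this kind, and we do not claim the order $m^{1-o(1)}$ for consistency as new. The contributions here are the exact minimax error, its attainment for fixed vector-valued data uniformly over classifiers and dimensions, and the optimal rate for learning.

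Several tools are borrowed.

- Pairing polynomial approximation with moment-matching priors is the method of Lepski, Nemirovski and Spokoiny (Probab. Theory Related Fields, 1999) and Cai and Low (Ann. Statist., 2011).
- The variance calculation uses Hoeffding's decomposition of U-statistics. Kong and Valiant (NeurIPS 2018) used U-statistics for regression with sublinear samples.
- Huggins, Adams and Broderick (NeurIPS 2017) approximate the logistic loss through moment tensors.
- Bounding total variation by integration by parts is a standard device of Stein's method and Malliavin calculus. For bounds between a random projection and a Gaussian law, conditional on the matrix, see Reeves, arXiv:1612.09252.

## Disclosure of Invention

All the following statements assume public uniform selection vectors, edges of norm at most $1$, and classifiers of norm at most a fixed $R$.

We construct a rado loss that approximates any continuous margin loss uniformly over classifiers. Any fixed accuracy is reached with $O(m^{1-c})$ rados. Here $c>0$ depends on the loss, $R$ and the accuracy, but not on the dimension.

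The construction is asymptotically optimal, including the constant. Between consecutive thresholds $m^{2/3},m^{3/4},m^{4/5},\dots$, the minimax error converges to the error of best polynomial approximation of the loss. Each threshold adds one degree.

For the logistic loss, a gradient method on the new rado loss attains the optimal exponent of the excess loss. This includes the source's choice $n=m/2$. When $dn=O(m)$, the guarantees beyond the first threshold also hold under $(\varepsilon_0,\delta_0)$-differential privacy with fixed parameters.

## Brief Description of Drawings

Fig. 1 tabulates the minimax rates for the logistic loss.

Fig. 2 gives the learning algorithm.

## Best Mode for Carrying Out the Invention

### Setting and main results

Throughout, $\|u_i\|\le1$ and $\Theta=\{\theta:\|\theta\|\le R\}$ in the Euclidean norm. The sample $\mathcal S$ is arbitrary, but is fixed before the selection vectors are drawn. The learner sees $(b_j,\pi_j)_{j\le n}$.

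For a continuous function $\ell$ on $[-R,R]$, write $\|\ell\|$ for its maximum modulus there, and put
$$F_\ell(\theta)=\frac1m\sum_i\ell(\theta^\top u_i),\qquad E_k(\ell)=\min_{\deg p\le k}\|\ell-p\| .$$
The minimax estimation error is
$$\mathcal R(\ell;m,n)=\sup_d\ \inf_{\hat F}\ \sup_{\mathcal S}\ \mathbb E\sup_{\theta\in\Theta}|\hat F(\theta)-F_\ell(\theta)| .$$
For the logistic loss $\ell(z)=\log(1+e^{-z})$, the minimax excess loss is
$$\mathcal X(m,n)=\sup_d\ \inf_{\hat\theta\in\Theta}\ \sup_{\mathcal S}\ \mathbb E\big[F_\ell(\hat\theta)-\min_\Theta F_\ell\big].$$

We fix $\ell$ and $R$ and let $m\to\infty$. Put $n_2=1$, and $n_k=m^{1-1/k}$ for $k\ge3$. There are two kinds of regime.

- **Regime $(A_k)$**, for a fixed $k\ge2$: $n/n_k\to\infty$ and $n/n_{k+1}\to0$.
- **Regime $(B)$**: $n=m^{1-o(1)}$, and $n\le\beta m$ for a fixed $\beta<1$.

In regime $(B)$, define $\kappa$ and $L$ by
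$$L=\log(\kappa m/n),\qquad \kappa L=\log m. \tag{1}$$
Then $\kappa\to\infty$, hence $L\to\infty$ and $\kappa=o(\log m)$. If $n$ is proportional to $m$, then $\kappa\sim\log m/\log\log m$.

**Theorem 1 (estimating the loss).** Let $\ell$ be continuous. In regime $(A_k)$,
$$\mathcal R(\ell;m,n)\longrightarrow E_k(\ell).$$
In regime $(B)$, for every fixed $\varepsilon\in(0,1)$,
$$(1-\beta-o(1))\,E_{\lceil(1+\varepsilon)\kappa\rceil}(\ell)-O(m^{-1/2})\le\mathcal R(\ell;m,n)\le E_{\lfloor(1-\varepsilon)\kappa\rfloor}(\ell)+O(m^{-\varepsilon/4}).$$

**Theorem 2 (minimising the logistic loss).** Let $\tau=\operatorname{arsinh}(\pi/R)$. There are $c,C>0$, depending only on $R$, such that in regime $(A_k)$
$$c\,e^{-2\tau k}\le\liminf\mathcal X(m,n)\le\limsup\mathcal X(m,n)\le C e^{-2\tau k}.$$
In regime $(B)$,
$$\mathcal X(m,n)=\exp\big(-(2+o(1))\tau\kappa\big).$$

The lower bounds hold already for $d=1$. Since $\mathcal X$ is non-increasing in $n$, the number of rados needed for a small fixed excess loss $\epsilon$ is, for large $m$,
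$$m^{1-1/k},\qquad k=\frac{\log(1/\epsilon)}{2\tau}+O_R(1).$$

Fig. 1 combines the two theorems with Lemma 5 below.

| Number of rados | Estimation error $\mathcal R$ | Excess loss $\mathcal X$ |
|---|---|---|
| regime $(A_k)$ | $\to E_k(\ell)\asymp_R e^{-\tau k}/k$ | $\asymp_R e^{-2\tau k}$ |
| regime $(B)$ | $e^{-(1+o(1))\tau\kappa}$ | $e^{-(2+o(1))\tau\kappa}$ |
| $n=\lfloor m/2\rfloor$ | $m^{-(\tau+o(1))/\log\log m}$ | $m^{-(2\tau+o(1))/\log\log m}$ |

*Fig. 1. Minimax rates for the logistic loss with public selection vectors.*

### Defining the rado loss

Let $N=\lfloor n/2\rfloor$. For $j\in[N]$ and $i\in[m]$, the learner forms
$$\xi_{ji}=\sqrt2\,(b_{2j-1,i}-b_{2j,i}),\qquad Z_j=\sqrt2\,(\pi_{2j-1}-\pi_{2j})=\sum_l\xi_{jl}u_l,\qquad W_{ji}=\xi_{ji}Z_j .$$
The $\xi_{ji}$ are independent and symmetric, with $\mathbb E\xi_{ji}^2=1$ and $\mathbb E\xi_{ji}^4=2$. Hence $\mathbb EW_{ji}=u_i$. For $1\le r\le N$, the symmetric tensor
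$$\hat M_r=\frac1m\sum_i\ \operatorname*{average}_{j_1,\dots,j_r\ \text{distinct}}\ W_{j_1i}\otimes\dots\otimes W_{j_ri}$$
is therefore unbiased for $M_r=m^{-1}\sum_iu_i^{\otimes r}$.

For a polynomial $p(z)=\sum_{r\le k}c_rz^r$, define the rado loss
$$\hat F_p(\theta)=c_0+\sum_{r=1}^kc_r\langle\hat M_r,\theta^{\otimes r}\rangle. \tag{2}$$
No tensor has to be stored, because
$$\langle\hat M_r,\theta^{\otimes r}\rangle=\frac1{m\binom Nr}\sum_i\,[z^r]\prod_{j\le N}\big(1+z\,\xi_{ji}\,\theta^\top Z_j\big),$$
where $[z^r]$ extracts a coefficient. Thus (2) costs $O(nd+kmn)$ arithmetic operations, and so does its gradient, by reverse-mode differentiation.

**Lemma 3.** Let $k\ge1$, $2k\le n\le m$ and $\deg p\le k$. Put
$$\Delta_k=\frac3{\sqrt m}\Big(\frac{70km}{n}\Big)^{k/2}.$$
Then
$$\Big(\mathbb E\sup_\Theta|\hat F_p-F_p|^2\Big)^{1/2}\le\Delta_k\|p\|,\qquad \Big(\mathbb E\sup_\Theta\|\nabla\hat F_p-\nabla F_p\|^2\Big)^{1/2}\le\Delta_k\|p'\| .$$

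*Proof.* Tensors carry the Hilbert–Schmidt norm. Put $V_{ji}=W_{ji}-u_i$. Expanding $\mathbb E[\xi_{ji}\xi_{ji'}\|Z_j\|^2]$ gives
$$\mathbb E\|V_{ji}\|^2=\sum_l\|u_l\|^2\le m,\qquad \mathbb E\langle V_{ji},V_{ji'}\rangle=\langle u_i,u_{i'}\rangle\quad(i\ne i'). \tag{3}$$

Substituting $W_{ji}=u_i+V_{ji}$ writes $\hat M_r-M_r$ as a sum of $2^r-1$ terms. Up to a permutation of tensor factors, each term is, for some $1\le s\le r$, the average over distinct $j_1,\dots,j_s$ of
$$Y_{j_1\dots j_s}=\frac1m\sum_iV_{j_1i}\otimes\dots\otimes V_{j_si}\otimes u_i^{\otimes(r-s)} .$$
By independence across $j$ and (3),
$$\mathbb E\|Y_{j_1\dots j_s}\|^2=\frac1{m^2}\sum_{i,i'}\big(\mathbb E\langle V_{1i},V_{1i'}\rangle\big)^s\langle u_i,u_{i'}\rangle^{r-s}\le m^{s-1}+1\le2m^{s-1}.$$

Tuples with different underlying sets give orthogonal variables, since some index occurs in only one of them. The average therefore has second moment at most
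$$\frac{2m^{s-1}}{\binom Ns}\le\frac2m\Big(\frac{sm}N\Big)^s\le\frac2m\Big(\frac{rm}N\Big)^r .$$
By the triangle inequality,
$$\big(\mathbb E\|\hat M_r-M_r\|^2\big)^{1/2}\le\sqrt{2/m}\,(4rm/N)^{r/2}. \tag{4}$$

Bernstein's growth inequality states that $|p(Rz)|\le\|p\|\max_\pm|z\pm\sqrt{z^2-1}|^k$ for complex $z$. Cauchy's estimate on $|z|=1$ then gives $|c_r|R^r\le(1+\sqrt2)^k\|p\|$. The bounds (4) for $r\le k$ sum to at most $2\sqrt{2/m}\,(4km/N)^{k/2}$. Since $N\ge n/3$ and $12(1+\sqrt2)^2<70$, the first inequality follows.

The gradient error is at most $\sum_r r|c_r|R^{r-1}\|\hat M_r-M_r\|$. The numbers $rc_r$ are the coefficients of $p'$, so the same argument gives the second inequality. ∎

The next statement is the finite-sample replacement for Theorem 15 of the source.

**Theorem 4.** Let $k\ge1$ and $2k\le n\le m$, and let $p$ be the best approximation to $\ell$ of degree at most $k$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
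$$|F_\ell(\theta)-\hat F_p(\theta)|\le E_k(\ell)+\frac{6\|\ell\|}{\sqrt{\delta m}}\Big(\frac{70km}n\Big)^{k/2}.$$
The expected supremum of the left side is at most $E_k(\ell)+2\|\ell\|\Delta_k$. Both bounds are unchanged if the same regulariser is added to the two losses.

*Proof.* We have $|F_\ell-F_p|\le E_k(\ell)$ on $\Theta$, and $\|p\|\le2\|\ell\|$. Apply Lemma 3 and Markov's inequality. ∎

*Proof of the upper bounds in Theorem 1.* In regime $(A_k)$ with $k\ge3$, we have $\Delta_k^2=O(m^{k-1}/n^k)\to0$.

In regime $(A_2)$, replace $\hat M_2$ by $(mN)^{-1}\sum_jZ_j\otimes Z_j$. This is unbiased, and its mean squared error is at most $3/N$ because $\mathbb E\|Z_j\|^4\le3m^2$. Together with (4) for $r=1$, this gives Lemma 3 with $\Delta_2=O(n^{-1/2})$. We use this version whenever we are in regime $(A_2)$.

In regime $(B)$, take $k=\lfloor(1-\varepsilon)\kappa\rfloor$. By (1),
$$\Delta_k\le3\exp\Big(-\frac{\kappa L}2+\frac{(1-\varepsilon)\kappa(L+\log70)}2\Big)=O(m^{-\varepsilon/4}). \tag{5}$$
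Theorem 4 completes the proof in each case. ∎

### The case of the logistic loss

In this section $\ell$ is the logistic loss, $\chi(z)=z\ell'(z)$, and constants depend only on $R$.

**Lemma 5.** For $k\ge2$,
$$E_k(\ell)\asymp e^{-\tau k}/k,\qquad E_{k-1}(\ell')\le Ce^{-\tau k},\qquad E_k(\chi)\ge ce^{-\tau k}.$$

*Proof.* If $f(R\cos\phi)=\sum_ja_j\cos j\phi$, then for every $j>k$
$$|a_j|/2\le E_k(f)\le\sum_{i>k}|a_i|. \tag{6}$$
Put $\omega_j=(2j-1)\pi$ and $\tau_j=\operatorname{arsinh}(\omega_j/R)$, so that $\tau_1=\tau$. The product formula for $\cosh$ gives
$$\ell(z)=\log2-\frac z2+\sum_{j\ge1}\log\Big(1+\frac{z^2}{\omega_j^2}\Big),\qquad \chi(z)=-\frac z2+2\sum_{j\ge1}\Big(1-\frac1{1+z^2/\omega_j^2}\Big).$$

At $z=R\cos\phi$, the quantity $1+z^2/\omega_j^2$ is a constant multiple of $|1+e^{-2\tau_j+2\mathrm i\phi}|^2$. Its reciprocal is
$$\tanh\tau_j\,\Big(1+2\sum_{r\ge1}(-1)^re^{-2r\tau_j}\cos2r\phi\Big).$$
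For $r\ge1$, the coefficients of $\cos2r\phi$ in $\ell$ and $\chi$ therefore have absolute values
$$\frac2r\sum_je^{-2r\tau_j}\qquad\text{and}\qquad4\sum_j\tanh\tau_j\,e^{-2r\tau_j}.$$
The odd coefficients beyond the first vanish. Both sums over $j$ are $\asymp e^{-2r\tau}$, since $\sum_je^{-2\tau_j}<\infty$. Now (6) gives the first and third assertions.

For $j\ge1$, the $j$th Chebyshev coefficient of $\ell'$ is $\frac2R\sum_{i>j,\ i-j\text{ odd}}ia_i$, where the $a_i$ are those of $\ell$. This is $O(e^{-\tau j})$, so (6) gives the second assertion. ∎

> **Input:** selection vectors and rados, degree $k$, number of iterations $T$.
>
> **Step 1:** choose $p$ so that $p'$ is the best approximation to $\ell'$ of degree at most $k-1$. Set $\theta_1=0$.
>
> **Step 2:** for $t=1,\dots,T$, let $\theta_{t+1}$ be the projection onto $\Theta$ of $\theta_t-\frac R{\sqrt T}\nabla\hat F_p(\theta_t)$.
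>
> **Return** $\hat\theta=\frac1T\sum_{t\le T}\theta_t$.

*Fig. 2. Learning from rados with public selection vectors.*

The function $\hat F_p$ need not be convex. The analysis uses only the convexity of $\ell$.

**Theorem 6.** If $2k\le n\le m$ and $\Delta_k\le1$, the algorithm of Fig. 2 satisfies
$$\mathbb E\big[F_\ell(\hat\theta)-\min_\Theta F_\ell\big]\le\frac{E_{k-1}(\ell')^2}{2\ell''(R)}+4R\Delta_k+\frac{9R}{\sqrt T}.$$

*Proof.* Write $\eta=E_{k-1}(\ell')$ and $\lambda=\ell''(R)=\min_{[-R,R]}\ell''$. For $z,z_*\in[-R,R]$,
$$\ell(z)-\ell(z_*)\le\ell'(z)(z-z_*)-\frac\lambda2(z-z_*)^2\le p'(z)(z-z_*)+\frac{\eta^2}{2\lambda}.$$
Let $\theta_*$ minimise $F_\ell$ on $\Theta$, and put $\zeta=\sup_\Theta\|\nabla\hat F_p-\nabla F_p\|$. Averaging over the examples gives
$$F_\ell(\theta_t)-F_\ell(\theta_*)\le\langle\nabla\hat F_p(\theta_t),\theta_t-\theta_*\rangle+2R\zeta+\frac{\eta^2}{2\lambda}.$$

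Since $\|p'\|\le2$, we have $\|\nabla\hat F_p\|\le2+\zeta$ on $\Theta$, and $(\mathbb E\zeta^2)^{1/2}\le2\Delta_k$ by Lemma 3. Expand $\|\theta_{t+1}-\theta_*\|^2$ and telescope, as in Zinkevich (ICML 2003). This bounds the average of the inner products above by
$$\frac{R\,(1+(2+\zeta)^2)}{2\sqrt T}.$$
Use the convexity of $F_\ell$ and take expectations. ∎

*Proof of the upper bounds in Theorem 2.* Combine Theorem 6 and Lemma 5, with $T=\lceil e^{4\tau k}\rceil$. In regime $(A_k)$ we have $\Delta_k\to0$, and $T$ does not depend on $m$.

In regime $(B)$, take $k=\lfloor(1-\varepsilon)\kappa\rfloor$. Then $e^{-2\tau k}=m^{-o(1)}$ dominates (5), and $T=m^{o(1)}$. Finally let $\varepsilon\downarrow0$. ∎

### Samples that rados cannot tell apart

From here to the end of the lower bounds, $d=1$. The rados contain no noise, so we let one block $J$ of examples hide another block $I$.

**Lemma 7.** Fix $0<\beta<\alpha<1$ and $s,\eta\in(0,1]$. Let $1\le n\le\beta m$ and $3\le K\le\log m$. Let $I,J\subset[m]$ be disjoint, with $|J|=\lceil\alpha m\rceil$. There is a law $\Gamma$ on $[-s,s]$, depending only on $s$ and $K$, with the following property.

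Let $\mu_0,\mu_1$ be laws on $[-1,1]$ with equal moments of all orders below $K$. Suppose each is at least $\eta$ times the uniform law. Under prior $t\in\{0,1\}$, draw the edges independently, from $\mu_t$ on $I$ and from $\Gamma$ on $J$. Let the other edges be constants that do not depend on $t$. Then the laws $P_t$ of $(b_j,\pi_j)_{j\le n}$ satisfy
$$\mathrm{TV}(P_0,P_1)\le o(1)+\Big[\big(m+m^2n^{-3/2}\big)\Big(\frac{Cn}{Km}\Big)^K\Big]^{1/2}. \tag{7}$$
Here $C$ and the rate of the $o(1)$ term depend only on $\alpha,\beta,s,\eta$.

*Proof.* **Step 1: the selection matrix.** Let $A$ be the $(n+1)\times m$ sign matrix with rows $\mathbf 1$ and $2b_j-\mathbf 1$. Write $a_i$ for its columns and $A_J$ for the submatrix with columns in $J$. The learner's data are a function of $(A,Au)$, where $u=(u_i)_{i\le m}$. So it suffices to bound the distance between the two laws of $(A,Au)$.

Multiplying the columns by independent random signs makes all entries independent and uniform. The quantities bounded in this step are invariant under that operation, so within this step we may assume independent entries.

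We use Theorem 1.1 of Rudelson and Vershynin (Comm. Pure Appl. Math., 2009). For an $N_1\times N_2$ matrix of independent uniform signs with $N_1\ge N_2$, and every $x>0$, it states that
$$\mathbb P\Big(s_{\min}\le x\big(\sqrt{N_1}-\sqrt{N_2-1}\big)\Big)\le(Cx)^{N_1-N_2+1}+e^{-cN_1}.$$
Hence, with probability $1-o(1)$, the matrix $Q=(A_JA_J^\top)^{-1}$ exists and $\|Q\|\le C/m$. On this event, put $v_i=A_J^\top Qa_i\in\mathbb R^J$ for $i\in I$. Then
$$A_Jv_i=a_i,\qquad\langle v_i,v_{i'}\rangle=a_i^\top Qa_{i'},\qquad v_{il}=a_i^\top Qa_l .$$

Fix $i\in I$ and $l\ne i$. Given all columns except the $i$th, $a_i^\top Qa_l$ is a Rademacher sum of variance $\|Qa_l\|^2\le Cn/m^2$. Hoeffding's inequality and a union bound give an event $G$ of probability $1-o(1)$ on which $\|Q\|\le C/m$ and
$$\|v_i\|^2\le\frac{Cn}m,\qquad\max_{l\in J}v_{il}^2\le\frac{Cn\log m}{m^2}\qquad(i\in I). \tag{8}$$
Khintchine's inequality for the terms with $i\ne i'$ also gives
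$$\mathbb E\Big[1_G\sum_{i,i'\in I}|\langle v_i,v_{i'}\rangle|^3\Big]\le C\Big(\frac nm\Big)^3\big(m+m^2n^{-3/2}\big). \tag{9}$$
From now on, fix $A\in G$.

**Step 2: integration by parts in the block $J$.** A *bump* of half-width $h$ is a random variable $g$ with density $h^{-1}\cos^2(\pi g/(2h))$ on $[-h,h]$. Its score is $\psi=(\pi/h)\tan(\pi g/(2h))$. For smooth $f$,
$$\mathbb Ef'(g)=\mathbb E[f(g)\psi],\qquad\mathbb E\psi=0,\qquad\mathbb E\psi^2=\pi^2/h^2 .$$

Let $\Gamma$ be the law of a sum of $K+4$ independent bumps: four of half-width $s/5$, and $K$ of half-width $s/(5K)$. Realise each $u_l$, $l\in J$, in this way. Call the scores $\psi_{l1},\dots,\psi_{l4}$ and $\tilde\psi_{l1},\dots,\tilde\psi_{lK}$. Their variances are $\omega^2$ and $\omega^2K^2$ respectively, where $\omega=5\pi/s$. Define
$$H_{l0}=1,\qquad H_{l1}=\psi_{l4},\qquad H_{lp}=\tilde\psi_{l1}\cdots\tilde\psi_{lp}\quad(2\le p\le K).$$
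For each $l$, these variables are mutually orthogonal.

Put $q=K-3$. Summing over multi-indices $\mathbf p=(p_l)_{l\in J}$, define
$$D_i=\sum_{|\mathbf p|=q}\frac{q!}{\mathbf p!}\prod_{l\in J}v_{il}^{p_l}H_{lp_l},\qquad S_i=D_i\prod_{r=1}^3\Big(\sum_{l\in J}v_{il}\psi_{lr}\Big).$$

Let $f$ be smooth and compactly supported on $\mathbb R^{n+1}$. Since $A_Jv_i=a_i$,
$$(\partial_{a_i}^Kf)(Au)=\Big(\sum_{l\in J}v_{il}\frac\partial{\partial u_l}\Big)^K\big[f(Au)\big].$$
A derivative in $u_l$ may be taken with respect to any bump in $u_l$. Assign three of the $K$ factors to the first three wide bumps, and expand the other $q$ factors by the multinomial theorem. In each term, assign $\partial^{p}/\partial u_l^{p}$ to the bumps whose scores make up $H_{lp}$. Each bump is then differentiated at most once per term, and integration by parts gives
$$\mathbb E\big[(\partial_{a_i}^Kf)(Au)\mid u_I\big]=\mathbb E\big[f(Au)S_i\mid u_I\big]. \tag{10}$$

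**Step 3: second moments.** By orthogonality,
$$\mathbb ED_i^2=q!^2\,[z^q]\prod_{l\in J}\sum_{p=0}^K\frac{v_{il}^{2p}\,\mathbb EH_{lp}^2}{p!^2}z^p .$$
All coefficients are nonnegative. So for every $\lambda>0$,
$$\mathbb ED_i^2\le q!^2\lambda^{-q}\prod_{l\in J}\Big(1+\omega^2v_{il}^2\lambda+\sum_{p\ge2}\frac{(\omega^2K^2v_{il}^2\lambda)^p}{p!^2}\Big).$$

Take $\lambda=Km/n$. By (8), $\omega^2K^4v_{il}^2\lambda\le CK^5(\log m)/m\le1$ for large $m$. The sum over $p\ge2$ is then at most $(\omega^2K^2v_{il}^2\lambda)^2\le\omega^2v_{il}^2\lambda$. Using (8) again,
$$\mathbb ED_i^2\le K^{2q}\lambda^{-q}\exp\big(2\omega^2\lambda\|v_i\|^2\big)\le C^K(Kn/m)^{K-3}.$$
The four factors of $S_i$ depend on disjoint families of bumps. Therefore
$$|\mathbb ES_iS_{i'}|=\omega^6|\langle v_i,v_{i'}\rangle|^3\,|\mathbb ED_iD_{i'}|\le C^K(Kn/m)^{K-3}|\langle v_i,v_{i'}\rangle|^3. \tag{11}$$

**Step 4: interpolation in the block $I$.** Let $\mu_t=(1-t)\mu_0+t\mu_1$ for $t\in[0,1]$, and let $\mathbb E_t$ refer to the corresponding prior. For smooth $\varphi$, Taylor's formula at $-1$ and the moment condition give
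$$\int\varphi\,d(\mu_1-\mu_0)=\int_{-1}^1\varphi^{(K)}(x)w(x)\,dx,\qquad w(x)=\int\frac{(y-x)_+^{K-1}}{(K-1)!}\,d(\mu_1-\mu_0)(y).$$
Here $|w|\le2^{K-1}/(K-1)!$. Since $\mu_t\ge(\eta/2)\,dx$, the measure $w\,dx$ has a density $w_t$ with respect to $\mu_t$, and $|w_t|\le(C/K)^K$.

The product rule and (10) now give
$$\frac d{dt}\mathbb E_tf(Au)=\sum_{i\in I}\mathbb E_t\big[w_t(u_i)(\partial_{a_i}^Kf)(Au)\big]=\mathbb E_t\Big[f(Au)\sum_{i\in I}w_t(u_i)S_i\Big].$$
The $S_i$ are independent of $u_I$. If $|f|\le1$, the Cauchy–Schwarz inequality and (11) yield
$$\Big|\frac d{dt}\mathbb E_tf(Au)\Big|^2\le\Big(\frac CK\Big)^K\Big(\frac nm\Big)^{K-3}\sum_{i,i'\in I}|\langle v_i,v_{i'}\rangle|^3 .$$

Integrating over $t$ and taking the supremum over $f$ bounds the total variation distance given $A$ by the square root of the right side. Average over $A$, using (9), Jensen's inequality and $\mathbb P(G^c)=o(1)$. This proves (7). ∎

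### Lower bounds for every learner

In regime $(A_k)$, take $K=k+1$, and note that any fixed $\beta>0$ is admissible. Since $n=o(m^{1-1/K})$ and $K\ge3$,
$$m(n/m)^K\to0,\qquad m^2n^{-3/2}(n/m)^K=o\big(m^{3/(2K)-1/2}\big)\to0 .$$
In regime $(B)$, take $k=\lceil(1+\varepsilon)\kappa\rceil$ and $K=k+1$. By (1), the bracket in (7) is at most
$$2\exp\big(\kappa L-(1+\varepsilon)\kappa(L-\log C)\big)\to0 .$$
In both cases, Lemma 7 gives $\mathrm{TV}(P_0,P_1)\to0$.

We need two standard facts. First, let $f$ be continuous on $[-R,R]$. The Hahn–Banach and Riesz theorems give laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int f(Rx)\,d(\nu_1-\nu_0)=2E_k(f)$. The mixtures $\mu_t=(1-\eta)\nu_t+\eta\,\mathrm{Unif}[-1,1]$, $t\in\{0,1\}$, meet the hypotheses of Lemma 7, and
$$\int f(Rx)\,d(\mu_1-\mu_0)=2(1-\eta)E_k(f). \tag{12}$$

Second, if nonnegative functions $L_0,L_1$ of the learner's output always satisfy $L_0+L_1\ge g$, then Le Cam's inequality gives
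$$\max_t\mathbb E_tL_t\ge\frac g2\big(1-\mathrm{TV}(P_0,P_1)\big). \tag{13}$$

*Proof of the lower bounds in Theorem 1.* Take $f=\ell$, $s=1$ and $I=[m]\setminus J$. Under either prior, $F_\ell(R)$ has standard deviation at most $\|\ell\|/\sqrt m$. By (12), its two means differ by $2(1-\eta)E_k(\ell)|I|/m$. Apply (13) with $L_t=|\hat F(R)-\mathbb E_tF_\ell(R)|$. This gives
$$\mathcal R(\ell;m,n)\ge(1-\eta)(1-\alpha-o(1))\,E_k(\ell)-\|\ell\|/\sqrt m .$$
Let $\eta\downarrow0$ and $\alpha\downarrow\beta$. In regime $(A_k)$, also let $\beta\downarrow0$. ∎

*Proof of the lower bounds in Theorem 2.* In regime $(A_k)$, fix $\beta=1/2$. Constants below depend only on $R$ and $\beta$. Take $f=\chi$ and
$$\eta=\tfrac12,\qquad\alpha=\tfrac{1+\beta}2,\qquad s=\min\big\{R,\ \tfrac14(1-\alpha)|\ell'(R)|\big\},\qquad|I|=\lfloor sm\rfloor .$$
For large $m$, at least $(1-\alpha)m/2$ edges lie outside $I\cup J$. Give them a common value $u_*\in[-1,1]$. Let $\bar F_t=\mathbb E_tF_\ell$ be the mean loss under prior $t$.

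Since $|\ell'|\le1$, the blocks $I$ and $J$ together contribute at most $2s$ in absolute value to $\bar F_0'(R)$. The other edges contribute at most $-2s$ when $u_*=1$, and at least $2s$ when $u_*=-1$. We can therefore choose $u_*$ so that $\bar F_0'(R)=0$. By (12) and Lemma 5,
$$\gamma:=\bar F_1'(R)=\frac{|I|\,E_k(\chi)}{mR}\ge ce^{-\tau k}.$$
Also $\gamma\le s\le R$, because $\|\chi\|\le R$.

The uniform component of $\mu_0$ gives $\bar F_0''\ge\ell''(R)|I|/(6m)\ge c$ on $[-R,R]$. Moreover $\bar F_1''\le1/4$, so $\bar F_1'\ge\gamma/2$ on $[R-2\gamma,R]$. Each $\theta\in[-R,R]$ falls into one of two cases.

- If $\theta\le R-\gamma$, then $\bar F_0(\theta)-\bar F_0(R)\ge c\gamma^2/2$.
- If $\theta>R-\gamma$, then $\bar F_1(\theta)-\bar F_1(R-2\gamma)\ge\gamma^2/2$.

So (13) applies to $L_t=\bar F_t(\hat\theta)-\min_\Theta\bar F_t$, with $g=c'\gamma^2$.

It remains to pass from $\bar F_t$ to $F_\ell$. They agree at $0$, so
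$$\mathbb E_t\sup_\Theta|F_\ell-\bar F_t|\le\int_{-R}^R\mathbb E_t|F_\ell'-\bar F_t'|\,d\theta\le\frac{2R}{\sqrt m}.$$
Hence $\mathcal X(m,n)\ge c''e^{-2\tau k}-4R/\sqrt m$ for large $m$. This proves the bound in regime $(A_k)$. In regime $(B)$ the first term is $m^{-o(1)}$ and dominates, and letting $\varepsilon\downarrow0$ finishes the proof. ∎

### Differential privacy results

The upper bounds tolerate enough noise to protect each example, even though the selection vectors are public.

**Corollary 8.** Let $\varepsilon_0,\delta_0\in(0,1)$ satisfy $dn\log(1.25/\delta_0)/\varepsilon_0^2=O(m)$. Add independent $\mathcal N(0,\varsigma^2\mathrm I_d)$ noise to each rado, where
$$\varsigma^2=9n\log(1.25/\delta_0)/\varepsilon_0^2 .$$
The joint release of the selection vectors and the noisy rados is $(\varepsilon_0,\delta_0)$-differentially private under replacement of one example. The upper bounds of Theorems 1 and 2 hold for this release in the regimes $(A_k)$ with $k\ge3$, and in regime $(B)$.

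*Proof.* The Gaussian mechanism is $(\varepsilon_0,\delta_0)$-private when $\varsigma$ exceeds $\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$ times the Euclidean sensitivity (Dwork and Roth, *The Algorithmic Foundations of Differential Privacy*, Theorem A.1). For any fixed selection vectors, the list of rados has sensitivity at most $2\sqrt n$. The selection vectors are independent of the data, so the joint release is private.

With noise, we still have $\mathbb EW_{ji}=u_i$. In (3), the second identity is unchanged, and the first bound becomes $m+4d\varsigma^2=O(m)$. Thus $\Delta_k$ is multiplied by at most $C^k$. This affects neither $\Delta_k\to0$ for fixed $k$ nor the bound $O(m^{-\varepsilon/4})$ in (5). ∎

### Why the selection vectors are needed

**Proposition 9.** Let $\ell$ be the logistic loss and $n\le m$. For large $m$, every estimator that sees only $m$ and the rados has worst-case expected uniform error at least a constant $c(R)>0$.

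*Proof.* Take $d=1$ and $q=\lfloor m/100\rfloor$. One sample contains $q$ copies of the edges $(\frac12,\frac12,\frac12,-\frac12)$. The other contains $q$ copies of $(1,0,0,0)$. In both, the remaining edges equal $\frac12$, and there are at least $4M$ of them, where $M=\lfloor m/5\rfloor$.

In units of $\frac12$, the generating functions of a random subset sum of the two quadruples differ by
$$\frac{(1+z)^4}{16z}-\frac{1+z^2}2=\frac{(1-z)^4}{16z}.$$
By unimodality of the binomial law, the coefficients of $(1-z)\big(\frac{1+z}2\big)^M$ have absolute sum at most $2/\sqrt M$. Replacing one quadruple therefore changes the law of one rado by at most $1/(2M^2)$ in total variation. For large $m$, the laws of all $n$ rados under the two samples are within $nq/(2M^2)\le1/2$.

At $\theta=R$, the two losses differ by
$$\frac qm\big(4\log\cosh(R/4)-\log\cosh(R/2)\big).$$
The bracket is positive, because $\cosh2x<\cosh^4x$ for $x\ne0$. Apply (13). ∎

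The lower bounds of this paper concern independent uniform selection and a fixed radius $R$. They make no assertion about other sampling designs. The exact limit inside the critical windows $n\asymp m^{1-1/k}$ is left open.

## Claims

For edge vectors of norm at most $1$, classifiers of norm at most a fixed $R$, and independent uniform selection vectors, the following have been proved.

1. With public selection vectors, the rado loss (2) estimates any continuous margin loss to any fixed accuracy, uniformly over classifiers and dimensions, from $O(m^{1-c})$ rados for some $c>0$ (Theorem 4).

2. In the setting of claim 1, the minimax error converges to $E_k(\ell)$ in regime $(A_k)$. For the logistic loss it is $e^{-(1+o(1))\tau\kappa}$ in regime $(B)$ (Theorem 1 and Lemma 5).

3. In the setting of claim 1, the minimax excess logistic loss is of order $e^{-2\tau k}$ in regime $(A_k)$, and is $e^{-(2+o(1))\tau\kappa}$ in regime $(B)$. The algorithm of Fig. 2 attains these rates (Theorems 2 and 6).

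4. In regimes $(A_k)$ with $k\ge3$, and in regime $(B)$, the upper bounds of claims 2 and 3 hold under $(\varepsilon_0,\delta_0)$-differential privacy, provided $\varepsilon_0,\delta_0\in(0,1)$ and $dn\log(1.25/\delta_0)/\varepsilon_0^2=O(m)$ (Corollary 8).

5. With secret selection vectors and $n\le m$, the logistic loss cannot be estimated with vanishing worst-case uniform error (Proposition 9).
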